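# WORST-CASE DISCRETIZATION LOSS AND A POLYNOMIAL APPROXIMATION SCHEME FOR BOTTLENECK PROBLEMS WITH CONSTANT NONNEGATIVE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Bellman's bottleneck problem with constant nonnegative data and any number of goods and plants. If the initial capacities are positive and an optimal plan has logarithmic growth $\Lambda$, then $N$ uniform time steps retain at least the fraction $(1+\Lambda/N)^Ne^{-\Lambda}$ of the optimal value $V$. No coefficient of the problem enters this bound, and the one-variable simple problem attains it. For rational data, with zero initial capacities allowed, we deduce an algorithm that finds an exactly feasible plan of value at least $(1-\varepsilon)V$ in time polynomial in the input length, $\log(2+V)$ and $1/\varepsilon$. We also obtain a fully polynomial approximation scheme for $\log(1+V)$. The finite programs used have only $\varepsilon^{-1/2}$ stages, up to a factor polynomial in the input length, $\log(2+V)$ and $\log(1/\varepsilon)$. The exponent $1/2$ is optimal among methods that fix a linear space of trial functions in advance.

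***Keywords:*** continuous linear programming, bottleneck problems, recurrence method, approximation scheme

## 1. INTRODUCTION

Continuous linear programming began with Bellman's study [3] of economies that reinvest their output in new capacity. The basic model is the bottleneck problem (see [2, 20]):

$$
\begin{aligned}
(BP):\quad\text{maximize }\ &a^\top z(T)\\
\text{subject to }\ &Bx(t)\le Dz(t),\quad x(t)\ge0,\\
&z(t)=c+\int_0^t x(s)\,ds,\quad t\in[0,T].
\end{aligned}
$$

Here $z(t)$ lists the capacities of $m$ plants, and the bounded measurable function $x$ gives their construction rates. The nonnegative $n\times m$ matrices $B$ and $D$ record the goods consumed in building a plant and the goods it produces. The vectors $a$ and $c$ are also nonnegative. The form

$$\max\int_0^T a^\top x\,dt,\qquad Bx(t)\le g+D\int_0^t x(s)\,ds,\quad x\ge0,$$

with constant $g\ge0$ is a special case: start all plants at zero, and add one plant of capacity one that produces $g$ and cannot be built. We write $V(P)$ for the optimal value of a problem $(P)$, and $V$ for $V(BP)$.

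Tyndall [18] proved existence and strong duality for this class by discretizing time. Numerical methods were studied in [5], and simplex-type methods in [14, 17]. Wen, Wu and Lur [20] took $(BP)$ as their motivating example. They treated the *simple* problem, which has the single constraint $x(t)-\int_0^t x\le g(t)$, by a recurrence with a computable error bound. Wider classes were treated in [21, 22]. Like the Euler estimate for differential inclusions [7], these bounds are of first order and contain a factor exponential in the horizon times the size of the coefficients. The number of steps they require can be doubly exponential in the input length. Even a bound polynomial in the coefficients would give only a pseudo-polynomial method.

Bampou and Kuhn [4] and Ahmadi and El Khadir [1] proved convergence of polynomial approximations under strict feasibility assumptions. Maiale [10] obtained Euler bounds for asymptotic exponents of positive switched systems. Polynomial approximation schemes are known for flows over time [9] and for certain separated programs [8], but in those models activity does not create capacity. To our knowledge, no such scheme was known for $(BP)$.

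For a plan with $c>0$, define its *logarithmic growth* by

$$\Lambda=\int_0^T\max_j\frac{x_j(t)}{z_j(t)}\,dt\ \le\ \sum_{j=1}^m\log\frac{z_j(T)}{c_j}.\tag{1}$$

This is the length of the path $z$ in Thompson's metric [12]. For constant nonnegative data in which every plant needs some input, we prove the following.

1. **The simple problem is the worst case.** Among all problems with $c>0$ that have an optimal plan of growth $\Lambda$, the smallest fraction of $V$ retained by $N$ uniform steps is exactly $(1+\Lambda/N)^Ne^{-\Lambda}$ (Theorem 1).
2. **Rational problems can be approximated in polynomial time.** Relative error $\varepsilon$ in $V$ is reached in time polynomial in the input length, $\log(2+V)$ and $1/\varepsilon$ (Theorem 5). For relative error in $\log(1+V)$, the dependence on $V$ disappears (Theorem 6). All data, including $T$, are written in binary, and $c$ may have zero entries.
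3. **Second-order accuracy needs no regularity of the optimal plan.** A staircase linear program with $\varepsilon^{-1/2}$ stages suffices, up to a factor polynomial in the input length, $\log(2+V)$ and $\log(1/\varepsilon)$ (Theorems 3 and 5). No fixed trial space achieves a smaller exponent (Theorem 4).

Section 2 bounds the capacities that a good plan needs. Section 3 reduces the discretization error to a scalar recurrence. Section 4 compresses $N$ steps into about $\sqrt N$ stages. Section 5 gives the algorithm and two examples, and Section 6 concludes.

## 2. PRELIMINARY RESULTS

**Assumption 1.** $B$, $D$, $a$ and $c$ are constant and nonnegative, and no column of $B$ is zero.

This assumption holds throughout. Replacing $D$ by $TD$, we take the horizon of $(BP)$ to be $1$. Fix an integer $\beta\ge2$ such that every nonzero entry of $B,D,a,c$ lies in $[1/\beta,\beta]$. Vector inequalities are componentwise, and constraints on $x$ hold almost everywhere.

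A *plan* on an interval $[0,T]$ is a pair $(x,z)$ satisfying the constraints of $(BP)$ there. Its *value* is $a^\top z(T)$. Since $x_j\le\beta^2\sum_k z_k$, Gronwall's inequality bounds all plans on $[0,1]$. An optimal plan therefore exists by weak* compactness.

An *$h$-step plan* is a sequence with

$$z^0=c,\qquad z^k=z^{k-1}+u^k,\qquad u^k\ge0,\qquad Bu^k\le hDz^{k-1}.\tag{2}$$

Because $D\ge0$, it becomes a plan when we put $x=u^k/h$ on $[(k-1)h,kh)$. Consider the finite problem

$$(P_N):\quad\text{maximize } a^\top z^N\ \text{ subject to (2) for } k=1,\dots,N,\ \ h=1/N.$$

This is the discretization used in [18, 20], and $V(P_N)\le V$.

The growth (1) may be infinite because of a zero initial capacity, or very large because a plan builds more than it needs. The next two lemmas remove these difficulties. In both, $0<h\le1$ and

$$\Gamma=m\beta^2/h.$$

Let $R_0=\{j:c_j>0\}$. Obtain $R_{l+1}$ from $R_l$ by adding every plant $j$ such that, whenever $B_{ij}>0$, some $k\in R_l$ has $D_{ik}>0$. Then $R_m=R_{m+1}$, and we call this set $R$.

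**Lemma 1.** *Every plan has $z_j\equiv0$ for $j\notin R$. Moreover, an explicit $h$-step plan leads in $m$ steps to a vector $c'\ge c$ with*

$$\beta^{-1}\Gamma^{-m}\le c'_j\le\beta\qquad(j\in R).$$

**Proof.** A plant $j\notin R$ needs a good that no plant in $R$ produces. Hence $x_j\le\beta^2\sum_{k\notin R}z_k$. The sum vanishes at $t=0$, so it vanishes identically by Gronwall's inequality.

Put $\delta_l=\beta^{-1}\Gamma^{-l}$. At step $l$, build the amount $\delta_l$ of each plant in $R_l\setminus R_{l-1}$. Before this step, every plant in $R_{l-1}$ has capacity at least $\delta_{l-1}$. Thus, whenever $(Bu^l)_i>0$,

$$(Bu^l)_i\le m\beta\delta_l=h\delta_{l-1}/\beta\le h(Dz^{l-1})_i.$$

The vector $c'=z^m$ has the stated bounds. ∎

From now on the plants outside $R$ are deleted. We also suppose that $a\ne0$ on the remaining plants, since otherwise $V=0$.

**Lemma 2.** *For every $v\ge1$ there is a plan on $[0,1+mh]$ whose value is at least $\min\{v,V\}$ and whose capacities are all at most $\beta v\Gamma^m$.*

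**Proof.** Put $C_l=\beta v\Gamma^l$. For $l=0,\dots,m$ we construct a plan on $[0,1+lh]$ of value at least $\min\{v,V\}$, together with a set $S$ of at least $l$ plants. The set $S$ will contain $\{j:a_j>0\}$, and the capacities in $S$ will be at most $C_l$.

For $l=0$, take an optimal plan and stop all construction as soon as $a^\top z\ge v$. Then $S=\{j:a_j>0\}$ has the required property.

To pass from $l$ to $l+1$, extend $x$ by zero and $z$ by constants outside their interval. Replace the two functions by their averages

$$\frac1h\int_{t-h}^t x(s)\,ds,\qquad\frac1h\int_{t-h}^t z(s)\,ds.$$

(Averaging over delays is also used in [9].) The result is a plan on $[0,1+(l+1)h]$ with the same initial and final capacities. It satisfies $x_j\le C_l/h$ for $j\in S$. If $S$ contains all plants, the step is finished. Otherwise there are two cases.

*Case 1.* Some $j\notin S$ has final capacity at most $\Gamma C_l$. Add it to $S$.

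*Case 2.* There is no such $j$. Since $c_j\le C_l$ for all $j$, there is a time $t^*$ at which $\min_{j\notin S}z_j(t^*)=\Gamma C_l$. After $t^*$, stop building all plants outside $S$.

We check the constraint for good $i$ after $t^*$. If some plant outside $S$ produces this good, then

$$(Dz)_i\ge\Gamma C_l/\beta=m\beta C_l/h\ge(Bx)_i.$$

If none does, then $(Dz)_i$ is unchanged and $(Bx)_i$ has not increased. So we still have a plan, and its value is unchanged. One plant outside $S$ now has final capacity $\Gamma C_l$, and we add it to $S$. ∎

## 3. A RECURRENCE METHOD FOR (*BP*)

We convert a plan into a step plan by discarding the times at which it grows most slowly. A scalar recurrence divides the remaining times into steps, and the amount discarded is chosen so that exactly $N$ steps result.

**Lemma 3.** *Let $\lambda\ge0$ be bounded and measurable on $[0,T]$, with integral $\Lambda$. Let $h>0$, $N\ge1$ and $Nh\le T$. Then there are a measurable set $E\subseteq[0,T]$ and times $0=t_0<\dots<t_N=T$ such that the function $M(t)=\exp\int_{E\cap[0,t]}\lambda$ satisfies*

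$$\int_{E\cap[t_{k-1},t_k]}M(t)\,dt=hM(t_{k-1})\qquad(k=1,\dots,N)\tag{3}$$

*and*

$$M(T)\ge(1+h\Lambda/T)^N.\tag{4}$$

**Proof.** For $0\le\alpha\le T$, let

$$\gamma=\inf\{y\ge0:|\{\lambda>y\}|\le\alpha\},$$

where $|\cdot|$ is Lebesgue measure. Let $E=E_\alpha$ consist of $\{\lambda>\gamma\}$ and an initial portion of $\{\lambda=\gamma\}$, chosen so that $|E|=\alpha$. Up to null sets, the sets $E_\alpha$ increase with $\alpha$. We have $\lambda\ge\gamma$ on $E$ and $\lambda\le\gamma$ off $E$.

Define $M$ as in the statement, and put $H(t)=\int_{E\cap[0,t]}M$. Both functions depend continuously on $\alpha$, uniformly in $t$. Since $M'=\lambda H'$, for $p<q$ we have

$$\gamma\,(H(q)-H(p))\le M(q)-M(p)\le\|\lambda\|_\infty(H(q)-H(p)).\tag{5}$$

For $\xi\ge0$ set

$$\varphi(\xi)=\min_{0\le t\le T}\big\{M(t)+\|\lambda\|_\infty(\xi-H(t))^+\big\}.$$

This function is at least $1$, nondecreasing in $\xi$, and jointly continuous in $(\alpha,\xi)$. By (5), $\varphi(H(t))=M(t)$, and the difference quotients of $\varphi$ on $[0,H(T)]$ are at least $\gamma$. Also

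$$\int_0^{H(T)}\frac{d\xi}{\varphi(\xi)}=\int_0^T\frac{H'(t)}{M(t)}\,dt=\alpha.\tag{6}$$

Consider the recurrence

$$\xi_0=0,\qquad\xi_k=\xi_{k-1}+h\varphi(\xi_{k-1}),$$

and put $\tau_k=\int_{\xi_{k-1}}^{\xi_k}d\xi/\varphi(\xi)$. Monotonicity of $\varphi$ gives $\tau_k\le h$.

For $\alpha=T$, equation (6) and $Nh\le T$ give $\xi_N\le H(T)$. For $\alpha=0$ we have $\xi_N>0=H(T)$. By continuity, we may fix $\alpha$ with $\xi_N=H(T)$. Choose $t_k$ with $H(t_k)=\xi_k$, taking $t_0=0$ and $t_N=T$. Then (3) holds, and $\sum_k\tau_k=\alpha$.

It remains to prove (4). Put $\rho_k=\varphi(\xi_k)/\varphi(\xi_{k-1})$, so that $M(T)=\prod_k\rho_k$. On $[\xi_{k-1},\xi_k]$ we have $\varphi(\xi)\le\varphi(\xi_k)-\gamma(\xi_k-\xi)$. Evaluating this inequality at $\xi_{k-1}$, and then integrating its reciprocal, gives

$$\rho_k-\gamma h\ge1,\qquad\gamma\tau_k\ge\log\frac{\rho_k}{\rho_k-\gamma h}.$$

Since $\lambda\le\gamma$ off $E$,

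$$\Lambda\le\sum_k\log\rho_k+\gamma\Big(T-\sum_k\tau_k\Big)\le\gamma T+\sum_k\log(\rho_k-\gamma h).$$

The last sum is nonnegative, so it is at least $(\Lambda-\gamma T)^+$. The geometric mean is superadditive, and $1/N\ge h/T$. Therefore

$$
\begin{aligned}
M(T)^{1/N}&\ge\gamma h+\Big(\prod_k(\rho_k-\gamma h)\Big)^{1/N}\\
&\ge\gamma h+1+\frac{(\Lambda-\gamma T)^+}{N}\ \ge\ 1+\frac{h\Lambda}{T}.
\end{aligned}
$$

This is (4). ∎

**Theorem 1.** *Suppose that Assumption 1 holds and $c>0$. Let $(x,z)$ be a plan on $[0,T]$ with logarithmic growth $\Lambda$, and let $Nh\le T$. Then there is an $h$-step plan with*

$$(1+h\Lambda/T)^Ne^{-\Lambda}\,z(T)\ \le\ z^N\ \le\ z(T).\tag{7}$$

*In particular, if $(BP)$ has an optimal plan of growth $\Lambda$, then for every $N\ge1$,*

$$V(P_N)\ \ge\ \Big(1+\frac\Lambda N\Big)^Ne^{-\Lambda}\,V\ \ge\ e^{-\Lambda^2/(2N)}\,V.\tag{8}$$

*For every $\Lambda$ and $N$, the first inequality in (8) is an equality for the simple problem $m=n=1$, $B=a=c=1$, $D=\Lambda$.*

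**Proof.** Put $\lambda(t)=\max_jx_j(t)/z_j(t)$, $\Lambda(t)=\int_0^t\lambda$ and $\bar z(t)=e^{-\Lambda(t)}z(t)$. Since $x\le\lambda z$, every component of $\bar z$ is nonincreasing. Take $E$, $M$ and $t_k$ from Lemma 3, and define

$$\hat z(t)=c+\int_{E\cap[0,t]}M(s)e^{-\Lambda(s)}x(s)\,ds.$$

As $M(s)\le e^{\Lambda(s)}$, we have $\hat z\le z$. Almost everywhere on $E$, the functions $M\bar z$ and $\hat z$ have the same derivative. Almost everywhere off $E$, we have $(M\bar z)'\le0=\hat z'$. Both functions start at $c$, so

$$\hat z(t)\ge M(t)\bar z(t).\tag{9}$$

Let $z^k=\hat z(t_k)$. This sequence is nondecreasing. Using in turn $Bx\le Dz$, the monotonicity of $\bar z$ with (3), and (9), we obtain

$$
\begin{aligned}
B(z^k-z^{k-1})&\le\int_{E\cap[t_{k-1},t_k]}M(t)D\bar z(t)\,dt\\
&\le hM(t_{k-1})D\bar z(t_{k-1})\ \le\ hDz^{k-1}.
\end{aligned}
$$

Thus $(z^k)$ is an $h$-step plan, and (7) follows from (4) and (9).

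To get (8), take $T=1$ and $h=1/N$, and use $\log(1+y)\ge y-y^2/2$ for $y\ge0$. In the simple problem the optimal plan is $z(t)=e^{\Lambda t}$, while $V(P_N)=(1+\Lambda/N)^N$. ∎

We now remove both the condition $c>0$ and the reference to an unknown optimal plan.

**Theorem 2.** *Suppose that Assumption 1 holds. Let $N>m$ and $v\ge1$, and put*

$$G=v\,(m\beta^2N)^{2m+1}.\tag{10}$$

*Then $(P_N)$ has a feasible solution that begins with the $m$ steps of Lemma 1, has all capacities at most $G$, and satisfies*

$$a^\top z^N\ge\Big(1-\frac{(m\log G)^2}{N}\Big)\min\{v,V\}.$$

**Proof.** Let $h=1/N$, so that $\Gamma=m\beta^2N\ge2\beta^2\ge8$. Add the constant vector $c'-c$ to the capacities of the plan in Lemma 2. This gives a plan from $c'$ on $[0,(N+m)h]$ whose capacities lie between $\beta^{-1}\Gamma^{-m}$ and $2\beta v\Gamma^m\le G$. The ratio of these bounds is at most $G$. Hence, by (1), the plan has growth $\Lambda\le A:=m\log G$.

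Apply (7) with $N-m$ steps, and place the resulting steps after those of Lemma 1. The logarithm of the factor in (7) is

$$(N-m)\log\Big(1+\frac{\Lambda}{N+m}\Big)-\Lambda\ \ge\ -\frac{2m\Lambda}{N}-\frac{\Lambda^2}{2N}\ \ge\ -\frac{A^2}{N}.$$

The last inequality uses $A\ge3m\log8>4m$. Finally, $e^{-A^2/N}\ge1-A^2/N$. ∎

**Remark 1.** With $v=\max\{1,V\}$, Theorem 2 bounds the relative error of $(P_N)$ by

$$\frac{m^2}{N}\Big[\log\max\{1,V\}+(2m+1)\log(m\beta^2N)\Big]^2.$$

The coefficients enter only through $\log\beta$, and the number of goods does not enter at all.

## 4. A SECOND-ORDER FINITE PROBLEM

We shall see that the Bernstein polynomial of a step plan is again a plan. Although its degree is $N$, it varies only on a scale of about $N^{-1/2}$ away from the endpoints, so it can be described by about $\sqrt N$ short Taylor expansions. This saving is related to the degree reduction of Newman and Rivlin [11]; see also [15]. The use of piecewise polynomial trial functions follows [4].

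Write $b_k(t)=\binom Nk t^k(1-t)^{N-k}$.

**Lemma 4.** *Let $f=\sum_{k=0}^N\alpha_kb_k$ with $0\le\alpha_k\le F$. Let $r\ge1$, $0<t<1$, $\sigma=t(1-t)$ and*

$$0<w\le\frac1{8r}\min\big\{\sigma,\sqrt{\sigma/N}\big\}.\tag{11}$$

*If $f(t+ws)=\sum_l f_ls^l$, then*

$$|f_l|\le4^{-l}\big(f_0+14\cdot2^{-r}F\big)\qquad(l\ge1).$$

**Proof.** Put $\theta=4w/\sigma$. By (11), $2r\theta\le1$ and $(2r\theta)^2N\sigma\le1$. For complex $\zeta$ with $|\zeta|=4w$, we have $b_k(t+\zeta)=b_k(t)e^{\omega_k}$, where

$$\omega_k=k\log\Big(1+\frac\zeta t\Big)+(N-k)\log\Big(1-\frac{\zeta}{1-t}\Big).$$

The linear part of $\omega_k$ is $\zeta(k-Nt)/\sigma$. Since $|\log(1+y)-y|\le|y|^2$ for $|y|\le1/2$, the remainder has modulus at most

$$\theta^2\big[k(1-t)^2+(N-k)t^2\big]=\theta^2\big[N\sigma+(k-Nt)(1-2t)\big].$$

Thus $|\omega_k|\le\chi_k:=2\theta|k-Nt|+\theta^2N\sigma$. Treating the cases $e^{\chi_k}\le2$ and $e^{\chi_k}>2$ separately gives

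$$|e^{\omega_k}-1|\le e^{\chi_k}-1\le1+2^{1-r}e^{r\chi_k}.$$

The weights $b_k(t)$ form the law of a sum of $N$ independent Bernoulli variables. Since $e^y\le1+y+y^2$ for $|y|\le1$, it follows that

$$\sum_kb_k(t)e^{y(k-Nt)}\le e^{N\sigma y^2}\qquad(|y|\le1).$$

Taking $y=\pm2r\theta$ and using $r\theta^2N\sigma\le1/4$, we find $\sum_kb_k(t)e^{r\chi_k}\le2e^{5/4}<7$. Consequently

$$|f(t+\zeta)-f(t)|\le f(t)+14\cdot2^{-r}F.$$

Cauchy's estimate on the circle $|s|=4$ gives the result. ∎

To define the finite problem, suppose that

$$c>0,\qquad G\ge\max\{8,m,N\},\qquad\text{all nonzero entries of }B,D,a,c\text{ lie in }[1/G,G].\tag{12}$$

Put $r=\lceil10\log_2G\rceil$. For $i=2,\dots,r$, divide each of the intervals

$$[2^{-i},2^{1-i}],\qquad[1-2^{1-i},1-2^{-i}]$$

into $16r\lceil\sqrt{N2^{-i}}\,\rceil$ equal cells. This gives a grid $2^{-r}=t_0<\dots<t_K=1-2^{-r}$, with widths $w_q=t_q-t_{q-1}$ and

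$$K\le32r\,(r+2\sqrt N).\tag{13}$$

On the two intervals of index $i$ we have $t(1-t)\ge2^{-i-1}$. Hence every pair $(t_{q-1},w_q)$ satisfies (11).

For a polynomial $f(s)=\sum_lf_ls^l$, define

$$\Delta(f)=\max_{l\ge1}2^l|f_l|-f_0.$$

The function $\Delta$ is sublinear and does not increase under truncation of higher powers. The condition $\Delta(f)\le0$ consists of the linear inequalities $\pm2^lf_l\le f_0$, and it implies $f\ge0$ on $[0,1]$.

Let $I$ be the set of nonzero rows of $D$. Let $J$ be the set of plants $j$ with $B_{ij}=0$ for all $i\notin I$. Plants outside $J$ can never be built.

The unknowns for cell $q$ are a vector $y_q$ and the coefficients of a vector polynomial $X_q(s)$ of degree at most $r$. For $j\notin J$ we fix $X_{q,j}=0$ and $y_{q,j}=c_j$. Put $y_0=c$ and $Y_q(s)=y_{q-1}+w_q\int_0^sX_q$. The finite problem is

$$
\begin{aligned}
(Q_{N,G}):\quad\text{maximize }\ &a^\top y_K\\
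\text{subject to }\ &\Delta(X_{q,j})\le0,\quad y_{q,j}\le Y_{q,j}(1)&&(j\in J),\\
&\Delta\big((DY_q-BX_q)_i\big)\le0&&(i\in I),
\end{aligned}
$$

for $q=1,\dots,K$, with every unknown restricted to $[-G^4,G^4]$. Each cell contributes $O((m+n)r)$ variables and inequalities, and it is coupled only to its neighbors.

**Theorem 3.** *Suppose that Assumption 1 and (12) hold.*

*(i) Every feasible solution of $(Q_{N,G})$ defines a plan on $[0,1]$ of value at least $a^\top y_K$.*

*(ii) For every feasible solution of $(P_N)$ with capacities at most $G$,*

$$V(Q_{N,G})\ge(1-2/G)\,a^\top z^N.$$

**Proof.** (i) Put $x(t_{q-1}+w_qs)=X_q(s)$ for $0\le s<1$, and put $x=0$ outside the grid. Then $x\ge0$. By induction on $q$, $z(t_{q-1}+w_qs)\ge Y_q(s)$ and $z(t_q)\ge y_q$. The constraints for goods in $I$ follow. For the other goods, both sides of the constraint vanish.

(ii) Let $Z=\sum_kz^kb_k$, so that $Z(0)=c$ and $Z(1)=z^N$. With $u^0=u^{N+1}=0$, differentiation and degree elevation give

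$$Z'=\sum_{k=0}^N\big[ku^k+(N-k)u^{k+1}\big]b_k.$$

By (2) and the monotonicity of $z^k$,

$$B\big[ku^k+(N-k)u^{k+1}\big]\le Dz^k.$$

Hence the coefficients of $Z'$ in the basis $(b_k)$ lie in $[0,G^2]$, and those of $DZ-BZ'$ lie in $[0,G^3]$. Also $Z_j\equiv c_j$ for $j\notin J$.

Put $\eta=14\cdot2^{-r}G^3$, so that $\eta\le G^{-5}/4$. On cell $q$, write

$$\Phi(s)=Z'(t_{q-1}+w_qs)=\sum_l\Phi^{(l)}s^l,\qquad S(s)=(DZ-BZ')(t_{q-1}+w_qs).$$

Lemma 4, with $F=G^3$, gives

$$\Delta(\Phi_j)\le\eta,\qquad\Delta(S_i)\le\eta,\qquad|\Phi^{(l)}_j|\le4^{-l}G^3.\tag{14}$$

Let $[\,\cdot\,]_r$ denote truncation at degree $r$, and let $\mathbf 1_J$ be the indicator vector of $J$. Put $d=Z(t_0)-c$, whose entries lie in $[0,\eta]$. Consider

$$X_q=[\Phi]_r+\eta\mathbf 1_J,\qquad y_q=Z(t_q)-d.$$

These values lie in the prescribed box, and $y_0=c$. By (14), $\Delta(X_{q,j})\le0$ for $j\in J$. The discarded tail of $\Phi_j$ has modulus at most $4^{-r}G^3\le\eta$ on $[0,1]$. Thus $X_q\ge\Phi$ there, and so $Y_q(1)\ge y_q$.

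For the remaining constraints, we compute

$$DY_q-BX_q=[S]_{r+1}+B\Phi^{(r+1)}s^{r+1}+w_q\eta\,s\,D\mathbf 1_J-Dd-\eta B\mathbf 1_J.$$

The row sums of $B$ and $D$ are at most $G^2$. Moreover, $w_q\le1/2$ and $2^{r+1}|\Phi_j^{(r+1)}|\le\eta$. Therefore

$$\Delta\big((DY_q-BX_q)_i\big)\le\eta+3G^2\eta\le G^{-3}.$$

The idle solution $X_q=0$, $y_q=c$ is feasible. For it, the same quantity equals $-(Dc)_i\le-G^{-2}$ when $i\in I$. Hence the convex combination giving weight $1/G$ to the idle solution is feasible.

Finally, since $z_j^N\ge c_j\ge1/G$,

$$Z_j(t_K)-d_j\ge z_j^N-2\eta\ge(1-1/G)z_j^N.$$

The combination thus has objective value at least $(1-1/G)^2a^\top z^N$. ∎

The next result shows that the square root in (13) cannot be replaced by a smaller power through another fixed choice of trial functions. For $0\le\tau\le1$, let $(BP_\tau)$ have four plants numbered $0,\dots,3$, initial capacities $(1,0,0,0)$, constraints

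$$x_0\le0,\qquad x_1+x_2\le z_0,\qquad x_3\le z_1,$$

and objective $(1-\tau)z_2(1)+z_3(1)$.

**Theorem 4.** *Let $0<\varepsilon\le1/25$ and $d=\lfloor1/(5\sqrt\varepsilon)\rfloor$. Let $U$ be a linear subspace of $L_\infty[0,1]$. Suppose that each problem $(BP_{k/d})$, $k=0,\dots,d$, has a plan with $x_1\in U$ and relative error at most $\varepsilon$. Then $\dim U\ge d$.*

**Proof.** Every plan has $0\le x_1\le1$. For a given $x_1$, the best attainable value is $1-\tau+\int_0^1(\tau-t)x_1(t)\,dt$. Hence $V(BP_\tau)=1-\tau+\tau^2/2\le1$, and relative error at most $\varepsilon$ implies

$$\int_0^1|t-\tau|\,e(t)\,dt\le\varepsilon,\qquad\text{where }e=|x_1-\mathbf 1_{[0,\tau]}|.$$

Since $0\le e\le1$, this integral is at least $\|e\|_1^2/4$. Thus $\|e\|_1\le2\sqrt\varepsilon$.

Let $\psi_k\in U$ be the difference of the functions $x_1$ for $\tau=k/d$ and $\tau=(k-1)/d$. Its $L_1$ distance from the indicator of $[(k-1)/d,k/d]$ is at most $4\sqrt\varepsilon<1/d$. For all real $\alpha_k$,

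$$\Big\|\sum_{k=1}^d\alpha_k\psi_k\Big\|_1\ge\Big(\frac1d-4\sqrt\varepsilon\Big)\sum_{k=1}^d|\alpha_k|.$$

So $\psi_1,\dots,\psi_d$ are linearly independent. ∎

## 5. THE SOLUTION ALGORITHM

Let the data be rational, with total binary length $L$, including the original horizon. We may choose $\log\beta=O(L)$. Let the tolerance $\varepsilon\le1/2$ be the reciprocal of an integer.

**Algorithm:**

**Step 1.** Delete the plants outside $R$. If no remaining plant has $a_j>0$, return $x=0$. Otherwise set $v\leftarrow2$.

**Step 2.** Find the least power of two $N\ge2$ with $N\varepsilon\ge(mr/10)^2$, where $G$ is given by (10) and $r=\lceil10\log_2G\rceil$. On $[0,m/N]$, use the steps of Lemma 1 with $h=1/N$, reaching $c'$.

**Step 3.** Solve $(Q_{N-m,G})$ for the data $B$, $(1-m/N)D$, $a$, $c'$. Rescale the resulting plan from $[0,1]$ to $[m/N,1]$. Let $W$ be the value of the combined plan.

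**Step 4.** If $W<(1-\varepsilon)v$, return this plan. Otherwise set $v\leftarrow v^2$ and go to Step 2.

For part (ii) of the next theorem we use a result of Dong, Lee and Ye [6, Theorem 1.1]. It concerns a linear program with $\nu$ variables, objective vector $p$, equality constraints of full row rank, and a bounding box of Euclidean diameter $\mathcal R$. Join two equations whenever they share a variable, and suppose that a tree decomposition of this graph of width $\omega$ is given. Suppose also that some feasible point is at distance at least $\rho$ from every face of the box. Then, for $0<\delta\le1/2$, a feasible point with objective error at most $\delta\|p\|_2\mathcal R$ can be found in expected time $\widetilde O(\nu\omega^2\log(\mathcal R/(\delta\rho)))$. Here $\widetilde O$ hides polylogarithmic factors, and we count time in arithmetic operations.

**Theorem 5.** *Suppose that Assumption 1 holds and the data are rational. The algorithm returns a piecewise polynomial plan whose value $W$ satisfies*

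$$(1-\varepsilon)V\le W\le V.$$

*Every finite problem that it solves has $O(mr^2\varepsilon^{-1/2})$ cells, where*

$$r=O\big(\log(2+V)+m\log(m\beta/\varepsilon)\big).$$

*(i) With Step 3 solved exactly, the algorithm is deterministic and its output is rational. It runs in a number of bit operations polynomial in $L$, $\log(2+V)$ and $1/\varepsilon$.*

*(ii) With Step 3 solved to additive error $G^{-3}$ by the method of [6], the same guarantee holds. The expected number of arithmetic operations is then*

$$\varepsilon^{-1/2}\cdot\operatorname{poly}\big(m,\,n,\,\log\beta,\,\log(2+V),\,\log(1/\varepsilon)\big).$$

**Proof.** In Step 2 we have $G\ge2^{10}$, so $r\ge100$ and $N\varepsilon\ge100m^2$. In particular, $N\ge2m$ and $3/G\le\varepsilon/2$. Also

$$\frac{(m\log G)^2}{N}\le(\log2)^2\,\frac{(mr/10)^2}{N}\le\frac\varepsilon2.$$

By Lemma 1, the data of Step 3 satisfy (12). The last $N-m$ steps of the solution in Theorem 2 are feasible for $(P_{N-m})$ with these data. Their value is at least $a^\top c'\ge G^{-2}$, so an additive error $G^{-3}$ costs at most the fraction $1/G$ of it. Theorems 2 and 3 therefore show that every pass produces a plan with

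$$W\ge(1-3/G)(1-\varepsilon/2)\min\{v,V\}\ge(1-\varepsilon)\min\{v,V\}.\tag{15}$$

If the algorithm stops, (15) forces $V<v$, and hence $W\ge(1-\varepsilon)V$. If it continues, then $v\le2W\le2V$. Thus $v$ never exceeds $\max\{2,4V^2\}$, and there are $O(\log\log(4+V))$ passes.

Minimality of $N$ gives $N=O(m^2r^2/\varepsilon)$. Substituting in (10), we get $r=O(\log v+m\log(m\beta r/\varepsilon))$, which implies the stated bound on $r$. The number of cells follows from (13).

All coefficients of the finite problem have polynomial length. So (i) follows from polynomial-time linear programming [16].

For (ii), add one slack variable to each inequality other than the box constraints. The resulting equations have full row rank, and $\nu=O(K(m+n)r)$. Grouping the equations of each two consecutive cells gives a tree decomposition of width $O((m+n)r)$.

Consider the point $X_q\equiv G^{-5}\mathbf 1_J$, $y_q=c'$. It is at distance at least $1$ from the faces of the box. Its slacks in the three families of inequalities are at least

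$$G^{-5},\qquad w_qG^{-5},\qquad G^{-2}-2G^{-3},$$

respectively. Since $w_q\ge2^{-r}/(16rN)$, all of these are at least $G^{-O(1)}$. All slacks are at most $G^{O(1)}$ on the box, so they can be given redundant upper bounds of that order. The quoted result now applies with $\log(\mathcal R/(\delta\rho))=O(\log(\nu G))$, and it gives (ii). ∎

**Remark 2.** By (15), a single pass with a prescribed target $v\ge2$ either finds a plan of value at least $(1-\varepsilon)v$ or proves that $V<v$. Its running time is polynomial in $L$, the length of $v$, and $1/\varepsilon$.

**Remark 3.** For the problems of Theorem 4, take $\beta=\max\{2,d\}$. The algorithm then uses one trial space for all of them, of dimension $O(\varepsilon^{-1/2}\log^3(1/\varepsilon))$. This matches Theorem 4 up to the logarithmic factor. Theorem 4 does not restrict methods that adapt their grid to the solution.

The quantity $\log(2+V)$ is essentially the number of digits in the integer part of the answer, and it can be exponential in $L$. In that case von Neumann's balanced growth [19] already determines $\log V$ accurately. Combining the two methods gives a scheme that is polynomial in the input alone.

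**Theorem 6.** *Suppose that Assumption 1 holds and the data are rational. In deterministic time polynomial in $L$ and $1/\varepsilon$, one can find a plan, specified by rational parameters, whose value $W$ satisfies*

$$\log(1+W)\ge(1-\varepsilon)\log(1+V).$$

**Proof.** Carry out Step 1. For an integer $\mu\ge0$, consider the system

$$\xi\ge0,\qquad\mu B\xi\le D\xi,\qquad a^\top\xi=1.$$

It is solvable for $\mu=0$, and it remains solvable when $\mu$ is decreased. Looking at a largest component of $\xi$ shows that it has no solution for $\mu>m\beta^2$. Binary search therefore finds the largest admissible integer $\mu$, together with a solution $\xi$.

By Farkas' lemma for $\mu+1$, there is $\pi\ge0$ with

$$D^\top\pi+a\le(\mu+1)p,\qquad p=B^\top\pi.$$

Both $\xi$ and $\pi$ can be computed in time polynomial in $L$ [16].

Every plan satisfies $(p^\top z)'\le\pi^\top Dz\le(\mu+1)p^\top z$. Since $a\le(\mu+1)p$, we obtain

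$$V\le(\mu+1)e^{\mu+1}p^\top c.$$

For a lower bound, use Lemma 1 with $h=1/(m(\mu+1))$. Let $\kappa=\min\{c'_j/\xi_j:\xi_j>0\}$, and continue for $t\ge mh$ with

$$x(t)=\kappa\mu e^{\mu(t-mh)}\xi.$$

Then $z(t)\ge\kappa e^{\mu(t-mh)}\xi$, so $Bx\le Dz$. This plan has value $W_0\ge\kappa e^{\mu-1}$.

The rational numbers $\kappa$ and $(\mu+1)p^\top c$ have polynomial length. Hence we can compute an integer $P\ge1$, bounded by a polynomial in $L$, such that

$$\mu-P\le\log W_0\le\log V\le\mu+P.$$

*Case 1.* $\mu\ge(2P+1)/\varepsilon$. Return the plan just constructed. It satisfies

$$\frac{\log(1+W_0)}{\log(1+V)}\ge\frac{\mu-P}{\mu+P+1}\ge1-\varepsilon.$$

*Case 2.* $\mu<(2P+1)/\varepsilon$. Then $\log(2+V)$ is bounded by a polynomial in $L$ and $1/\varepsilon$. Theorem 5(i) gives $W\ge(1-\varepsilon)V$ within the stated time, and concavity of $\log(1+y)$ gives the required inequality. ∎

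Two examples, both solvable in closed form, illustrate Theorem 1.

**Example 1.** Take the simple problem of [20] with objective $\int_0^{10}x\,dt$, $g=1$ and $N=1024$ steps, so that $h=10/1024$. The error bound of [20, Theorem 5] equals $h(1+h)^{N-1}$ times the optimal value, a factor of about $200$. Applied to the terminal capacity $1+\int_0^{10}x\,dt$, inequality (8) with $\Lambda=10$ gives the exact relative error, about $0.047$.

**Example 2.** For $\kappa\ge3$, maximize $z_1(1)$ subject to

$$x_0\le0,\qquad x_1\le z_0,\qquad x_1\le\kappa z_1,\qquad c=(1,\kappa^{-2}).$$

The optimal $z_1$ grows exponentially until time $(\log\kappa)/\kappa$ and linearly afterwards. Thus $V=1+(1-\log\kappa)/\kappa\le1$ and $\Lambda\le2\log\kappa$. A Gronwall estimate based on the coefficients contains the factor $e^\kappa$. In contrast, (8) bounds the relative error by $2(\log\kappa)^2/N$, even when the whole exponential phase is shorter than one step.

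## 6. CONCLUSION

For bottleneck problems with constant nonnegative data and positive initial capacities, the worst loss from uniform discretization is determined by the logarithmic growth of an optimal plan, and the simple problem attains it. A short starting phase and a truncation of unneeded capacity extend the estimate to arbitrary nonnegative initial capacities. For rational data this gives approximation of $V$ in time polynomial in the input length, $\log(2+V)$ and $1/\varepsilon$, and a fully polynomial scheme for $\log(1+V)$. The order of accuracy is two up to logarithmic factors, which is the best possible for a fixed trial space.

The proofs use no information about the switching structure of optimal plans, whose description is a main difficulty for simplex-type methods [13, 14]. They do not cover the time-dependent supplies and signed objectives that [20] allows in one variable. The constants in Section 4 were chosen to keep the proofs short and have not been tuned for computation.

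## REFERENCES

1. Ahmadi, A. A. and B. El Khadir, "Time-varying semidefinite programs," arXiv:1808.03994 (2018).
2. Anderson, E. J. and P. Nash, *Linear Programming in Infinite-Dimensional Spaces*, John Wiley and Sons (1987).
3. Bellman, R., "Bottleneck problems and dynamic programming," *Proceedings of the National Academy of Sciences*, **39**, 947-951 (1953).
4. Bampou, D. and D. Kuhn, "Polynomial approximations for continuous linear programs," *SIAM Journal on Optimization*, **22**, 628-648 (2012).
5. Buie, R. N. and J. Abrham, "Numerical solutions to continuous linear programming problems," *Zeitschrift für Operations Research*, **17**, 107-117 (1973).
6. Dong, S., Y. T. Lee and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path," arXiv:2011.05365, version of July 2021.
7. Dontchev, A. L. and E. M. Farkhi, "Error estimates for discretized differential inclusions," *Computing*, **41**, 349-358 (1989).
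8. Fleischer, L. and J. Sethuraman, "Efficient algorithms for separated continuous linear programs: the multicommodity flow problem with holding costs and extensions," *Mathematics of Operations Research*, **30**, 916-938 (2005).
9. Fleischer, L. and M. Skutella, "Quickest flows over time," *SIAM Journal on Computing*, **36**, 1600-1630 (2007).
10. Maiale, F. P., "Euler discretizations, invariant faces and brackets for lower exponents of positive switched systems," arXiv:2611.00901 (2026).
11. Newman, D. J. and T. J. Rivlin, "Approximation of monomials by lower degree polynomials," *Aequationes Mathematicae*, **14**, 451-455 (1976).
12. Nussbaum, R. D., "Finsler structures for the part metric and Hilbert's projective metric and applications to ordinary differential equations," *Differential and Integral Equations*, **7**, 1649-1707 (1994).
13. Perold, A. F., "Extreme points and basic feasible solutions in continuous time linear programming," *SIAM Journal on Control and Optimization*, **19**, 52-63 (1981).
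14. Perold, A. F., *Fundamentals of a Continuous Time Simplex Method*, technical report, Systems Optimization Laboratory, Stanford University (1978).
15. Sachdeva, S. and N. K. Vishnoi, "Faster algorithms via approximation theory," *Foundations and Trends in Theoretical Computer Science*, **9**, 125-210 (2014).
16. Schrijver, A., *Theory of Linear and Integer Programming*, John Wiley and Sons (1986).
17. Shindin, E. and G. Weiss, "A simplex-type algorithm for continuous linear programs with constant coefficients," arXiv:1705.04959 (2017).
18. Tyndall, W. F., "A duality theorem for a class of continuous linear programming problems," *SIAM Journal on Applied Mathematics*, **13**, 644-666 (1965).
19. von Neumann, J., "A model of general economic equilibrium," *Review of Economic Studies*, **13**, 1-9 (1945).
20. Wen, C.-F., Y.-K. Wu and Y.-Y. Lur, "A recurrence method for simple continuous linear programming problems," *Journal of the Chinese Institute of Industrial Engineers*, **26** (2009).
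21. Wen, C.-F., Y.-Y. Lur and Y.-K. Wu, "A recurrence method for a special class of continuous time linear programming problems," *Journal of Global Optimization*, **47**, 83-106 (2010).
22. Wu, H.-C., "Solving continuous-time linear programming problems based on the piecewise continuous functions," *Numerical Functional Analysis and Optimization*, **37**, 1168-1201 (2016).
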